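# Integration-Resistance of Boost+ without Case Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A searcher and a block builder *integrate* when the searcher's transactions are usable by that builder alone. Zhang, Yang, Nayak, and Zhang proposed the Boost+ mechanism and proved that integrating a *conflict-free* bundle cannot raise the pair's joint utility. Their proof compares honest and deviating play in six cases.

We prove the theorem with one chain of two inequalities. We use their model: the bundles and their conflicts are fixed, the building algorithms are isolated, and the block has room for the conflict-free bundles. The key is to maximize the two utilities separately. The searcher cannot affect the builder's utility, and participation already gives the searcher the most it can get. This step needs no analysis of the builder auction. The classical second-price bound then handles a simultaneous deviation by the builder. We also include short proofs of the mechanism's truthfulness and budget guarantees.

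## I. Introduction

Most Ethereum blocks are assembled by specialized builders from bundles of transactions supplied by searchers. A builder with sole access to a valuable bundle can outbid its rivals, so exclusive arrangements push the builder market toward concentration [6], [7].

Boost+ [1] is designed to remove this incentive. Its analysis culminates in an integration-resistance theorem [1, Thm. 7], which we take as its main theorem. If a bundle is conflict-free, then offering it to all builders and bidding truthfully is a dominant strategy for the joint utility of its owner and any one builder.

The proof in [1, App. A-D] first asks whether the builder wins under honest play. For each answer, it examines three results of a deviation: the builder wins, it loses with an integrated searcher, or it loses with a participating searcher. This raises a question: *Does integration-resistance depend on who wins the auction at all?*

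**Our approach.** It does not. We write the searcher's and the builder's utilities as separate terms and bound each on its own. The winner under honest play is never compared with the winner under a deviation.

### A. Overview of our proof

**The searcher.** No building algorithm sees a conflict-free bundle, and its bid returns to its owner. The owner can therefore change neither the winner nor anyone's net payment. It controls only whether its own bundle executes, and participation guarantees execution. This proves the searcher's dominance for arbitrary builder bids.

**The builder.** A builder earns either zero or its block value minus a price it does not control. A truthful bid selects the larger of the two. Thus both members attain their separate maxima at once, and no joint deviation can improve the sum.

**Contributions.** Within the model of [1], we provide the following.

- A proof of integration-resistance for conflict-free bundles that removes all six cases (Theorem 5). It consists of one cancellation of payments and two inequalities, and it assumes no outside result.
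- A single argument for both forms of the theorem. The statement in [1] fixes arbitrary builder bids, whereas its proof compares joint deviations with jointly honest play. Our two inequalities give these two forms in turn.

The original proof is already elementary, and the facts about conflict-free bundles that we use appear in [1]. Our contribution is the shorter deduction from them. Theorems 1–4 restate the other guarantees of [1] for completeness, and their proofs are classical.

## II. Background

**Searchers, builders, and the proposer.** A *searcher* submits a *bundle*, which is a sequence of transactions, together with a bid. A *builder* submits an algorithm that selects and orders bundles into a block. The *proposer* publishes the winning block and receives whatever money the mechanism retains.

**Dominant strategies.** A strategy is *dominant* for an objective if no alternative gives that objective a larger value, whatever the other players do. As in [1], equality is allowed. A mechanism is *dominant-strategy incentive compatible* (DSIC) for a player if truthful bidding is dominant for that player's utility.

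**VCG payments.** The Vickrey–Clarke–Groves (VCG) mechanism [2]–[4] maximizes the total reported value and charges each player the loss it causes the others. Boost+ computes such payments over a restricted set of blocks and implements them through refunds.

## III. Overview and Modeling

The model is that of [1]. We write $z^+=\max\{z,0\}$.

### A. Game Theoretic Model

Let $M$ be a finite set of bundles, each identified with its searcher. Searcher $i$ has a valuation $v_i(\omega)\ge0$ and reports a bid $b_i(\omega)\ge0$ for each block $\omega$. A bundle that does not execute has value zero and pays nothing. If $\omega$ is the final block and $r_i$ is the refund, the searcher's utility is
$$u_i=v_i(\omega)-b_i(\omega)+r_i .$$
Truthful bidding means $b_i=v_i$.

There are $n$ builders. The utility $U_j$ of builder $j\in[n]$ is the money it receives minus the money it pays. We regard each block as labeled by the algorithm that produced it, because execution may depend on that label.

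**Definition 1.** A searcher *participates* if its bundle runs as intended under every algorithm. It *integrates* with builder $j$ if the bundle runs as intended under $j$'s algorithm and does nothing under the others.

**Definition 2.** A bundle is *conflict-free* if it has no effect on the execution of any other bundle, and no other bundle has an effect on it. Let $S$ be the set of these bundles, and let $R=M\setminus S$.

A bundle $i\in S$ thus has the same value wherever it executes, and we denote this number by $v_i\ge 0$. Appending $S$ to a block changes no value or bid of a bundle in $R$.

### B. Assumptions

We keep the following assumptions of [1] throughout.

- *Fixed instance.* Strategies do not change the sets $M$ and $S$.
- *Isolation.* An algorithm sees only the input that the mechanism gives it. It cannot add bundles or interact with other algorithms.
- *Capacity.* There is room to append $S$ to any candidate block.

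If algorithms or tie-breaking are randomized, we fix their coins. Our inequalities then also hold in expectation.

## IV. Mechanism

### A. The Boost+ Mechanism

The mechanism has its own *baseline algorithm*, indexed by $0$. This algorithm optimizes exactly over a finite, nonempty set $\Omega_{\mathcal A}$ of blocks built from $R$. The set $\Omega_{\mathcal A}$ does not depend on the bids. The mechanism of [1, §IV-C] proceeds as follows.

**(0)** Set $S$ aside. Steps (1)–(3) receive only the bundles in $R$ and their bids.

**(1)** Find a block $o^*\in\Omega_{\mathcal A}$ maximizing $\sum_{k\in R}b_k(o)$, and let $\beta_0$ be the maximum.

**(2)** For each $i\in R$, set
$$r_i=\beta_0-h_i,\qquad\text{where}\quad h_i=\max_{o\in\Omega_{\mathcal A}}\sum_{k\in R\setminus\{i\}}b_k(o).$$

**(3)** Run each builder's algorithm to get a block $B_j$ and a bid $\beta_j\ge0$. The largest of $\beta_0,\dots,\beta_n$ wins. Ties go to the baseline if it is among the highest, and otherwise follow an arbitrary rule.

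**(4)** Append $S$ to the winning block to form the final block $\omega$. Set $r_i=b_i(\omega)$ for $i\in S$, and let $\sigma=\sum_{i\in S}b_i(\omega)$. Then settle payments:

- Each searcher $i$ pays $b_i(\omega)$ to the winning builder, or to the mechanism if the baseline wins. The mechanism refunds it $r_i$.
- A winning builder $j$ pays the mechanism $\beta_j+\sigma$ and is refunded $\beta_j-p_j$, where
$$p_j=\max\{\beta_k: 0\le k\le n,\ k\ne j\}.$$
- Losing builders neither pay nor receive anything. The proposer gets the mechanism's remaining balance.

Let $V_j=\sum_{k\in R}b_k(B_j)$ be the value of builder $j$'s block. The builder bids *truthfully* if $\beta_j=V_j$.

### B. Analysis of the Mechanism

We first record that the refunds are affordable. This is not used later, so its proof is in Appendix A.

**Theorem 1** (Refunds; [1, Claim 1, Cor. 1, Thm. 3]). *All refunds are non-negative, and their sum is at most what the mechanism collects. Truthful searchers have non-negative utility.*

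We now turn to incentives. For $i\in S$, let $x_i\in\{0,1\}$ indicate that bundle $i$ executes in the final block. Let $y_j\in\{0,1\}$ indicate that builder $j$ wins.

**Claim 1.** *Under all strategies, for every $i\in S$ and $j\in[n]$,*
$$u_i=x_iv_i,\qquad U_j=y_j(V_j-p_j). \tag{1}$$

*Proof.* The payment and refund of searcher $i$ cancel. A winning builder nets $(V_j+\sigma)-(\beta_j+\sigma)+(\beta_j-p_j)=V_j-p_j$, and a losing one nets zero. ∎

**Theorem 2** (DSIC for builders; [1, Thm. 4]). *Every bid gives $U_j\le(V_j-p_j)^+$, and the truthful bid gives equality. Hence truthful bidding is dominant for every builder.*

*Proof.* The bound follows from (1) and does not depend on $\beta_j$. The bid $V_j$ wins when $V_j-p_j$ is positive and loses when it is negative, so it attains the bound. ∎

**Theorem 3** (DSIC for conflict-free bundles; [1, Thm. 6]). *For a participating searcher $i\in S$, truthful bidding is dominant.*

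*Proof.* Step (4) gives $x_i=1$, so $u_i=v_i$ for every bid. ∎

**Theorem 4** (DSIC when the baseline dominates; [1, Thm. 5]). *Suppose that the baseline wins under every profile of searcher bids. Then truthful bidding is dominant for every participating searcher.*

*Proof.* Theorem 3 covers $S$. For $i\in R$, put $W(o)=v_i(o)+\sum_{k\in R\setminus\{i\}}b_k(o)$. Then $u_i=W(o^*)-h_i$. None of $W$, $h_i$, and $\Omega_{\mathcal A}$ depends on $b_i$, and the report $b_i=v_i$ makes $o^*$ maximize $W$ over $\Omega_{\mathcal A}$. ∎

With no builders and with $M$ in place of $R$, the same argument gives the truthfulness statements of [1, Thms. 1 and 2].

We come to the main theorem. Call a searcher *honest* if it participates and bids truthfully.

**Theorem 5** (Integration-resistance for conflict-free bundles; [1, Thm. 7]). *Under the assumptions of §III, let $i\in S$ and $j\in[n]$. Fix any block $B_j$ and any strategies of the other players.*

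*(a) For every bid $\beta_j$, honesty maximizes $u_i+U_j$ over all strategies of $i$.*

*(b) Honesty of $i$ together with $\beta_j=V_j$ maximizes $u_i+U_j$ over all joint choices of $i$'s strategy and $j$'s bid.*

*Proof.* Steps (1)–(3) do not see bundle $i$. Hence $V_j$ and $p_j$ are constants, and $y_j$ is determined by $\beta_j$. By (1) and $v_i\ge0$,
$$u_i+U_j=x_iv_i+y_j(V_j-p_j)\ \le\ v_i+y_j(V_j-p_j)\ \le\ v_i+(V_j-p_j)^+ . \tag{2}$$
Honesty gives $x_i=1$ and makes the first inequality tight, which proves (a). The bid $\beta_j=V_j$ makes the second tight as well (Theorem 2), which proves (b). ∎

**Remark 1** (Other deviations). The same chain covers three variations.

- *Changing the block.* The bound in (2) holds for every $B_j$ and is nondecreasing in $V_j$. If the builder can choose among several blocks, the pair does best by taking the most valuable one and playing as in (b).
- *Private delivery.* Zhang et al. also describe integration as sending the bundle directly to $j$. Its bid is then an unrefunded transfer within the pair. With $V_j$ still counting only bids from $R$, the joint utility is $y_j(v_i+V_j-p_j)$. This is (2) with $x_i=y_j$.
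- *Ties.* Part (b) holds even if tie-breaking may inspect $S$. The upper bound needs only $x_i,y_j\in\{0,1\}$, and a truthful builder earns zero in a tie however it is resolved.

## V. Discussion

**What the proof uses.** Theorem 5 needs neither the optimality of the baseline nor its bid-independent candidate set. Part (a) does not need second prices either. It holds for any rule that determines the winner and the builders' net earnings without reference to $S$, provided that $S$ is still appended and fully refunded. The first-price variant, which omits the builder's refund, is one example.

**Richer strategies and coalitions.** In [1], the searcher's choice is reduced to access for everyone or access for one builder, on the ground that a bundle cannot tell the remaining algorithms apart. Our proof does not need this reduction. A conflict-free bundle may execute under any chosen subset of the algorithms, since (2) uses only $x_i\le1$. Also, replacing $x_iv_i$ by $\sum_{i\in T}x_iv_i$ and $v_i$ by $\sum_{i\in T}v_i$ proves both parts for a coalition of one builder and any set $T\subseteq S$.

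**Why conflict-freeness matters.** A bundle in $R$ can change the price $p_j$, so the two utilities no longer separate. The conclusion can then fail, even with a baseline that searches all blocks.

**Example 1.** Bundle 1 is worth $1$ whenever it executes. Bundle 2 is worth $10$ if it follows an executed bundle 1, and $0$ otherwise. Both bid truthfully. The only builder $j$ outputs $[1,2]$ and bids $11$.

If searcher 1 participates, then $\beta_0=11$, the baseline wins, and $r_1=11-10=1$. Thus $u_1+U_j=1$. If searcher 1 integrates with $j$, then $\beta_0=p_j=r_1=0$ and $u_1+U_j=11$.

## VI. Related Work

**Integration in block building.** Gupta, Pai, and Resnick [6] study how private order flow concentrates the builder market, and Pai and Resnick [7] model the advantages of integrated builders. The closest work is Boost+ [1], to which the mechanism and its guarantees are due. That paper observes that conflict-free bundles pay nothing on net and do not influence the candidate blocks. It also offers the full refund as the intuition for its theorem. We know of no earlier proof other than the case analysis given there.

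**Truthful mechanisms.** Theorem 2 is the textbook argument for Vickrey's auction [2]. Theorem 4 is Groves's argument [4] on a fixed range of outcomes, the *maximal-in-range* setting of Nisan and Ronen [5]. Mamageishvili et al. [8] study marginal-contribution payoffs for searchers and their relation to the core.

**Collusion resistance.** Joint utility is also the criterion in the side-contract-proofness of Chung and Shi [10]. The link between resisting two-player collusion and independence of payoffs goes back at least to Schummer [9]. He shows that, under suitable domain conditions, bribe-proofness forces each player's payoff to be independent of the others' reports. Our argument goes in the easy direction, from separate payoffs to collusion resistance, and does not use his theorem.

## VII. Conclusions

In the model of Boost+, a conflict-free searcher earns at most $v_i$, and a builder earns at most $(V_j-p_j)^+$. For a given block, neither player can move either bound, and honest play attains both. Integration-resistance follows by adding the two bounds.

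## Appendix A. Omitted Proofs

*Proof of Theorem 1.* Let $i\in R$. Bids are non-negative, so $h_i\le\beta_0$. Taking $o=o^*$ in the definition of $h_i$ gives $h_i\ge\beta_0-b_i(o^*)$. Hence $0\le r_i\le b_i(o^*)$, and therefore $\sum_{i\in R}r_i\le\beta_0$.

The refunds to $S$ are bids, and a winning builder has $\beta_j\ge p_j$, so these refunds are non-negative too. After paying them, the mechanism holds $\beta_0$ if the baseline wins and $p_j\ge\beta_0$ if builder $j$ wins. This covers the refunds to $R$. Finally, a truthful searcher's utility equals its refund. ∎
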